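# An Exponential Separation of the Standard and the Configuration Model for Line Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the configuration variables in the line planning model of Borndörfer, Hoppmann, and Karbstein cannot in general be replaced by polynomially many branchings and cuts. For every fixed set of at least two frequencies and every constant ρ ≥ 2, we construct networks with 0/1 costs on which linearly many Chvátal–Gomory cuts close the gap of the configuration model. In the standard model, every branch-and-cut proof of a bound above 1/ρ times the optimum has size $2^{N^{\Omega(1/\rho)}}$, where $N$ is the number of edges. The proof may use arbitrary split disjunctions and split cuts, and all single-edge inequalities are free. For proofs of quasi-polynomial size, the factor ρ can be raised to $\Omega(\log N/\log\log N)$. This is best possible up to the $\log\log N$ term.

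**Keywords and phrases** line planning, extended formulations, branch-and-cut, lower bounds

## 1 Introduction

A line plan assigns frequencies to paths in a transportation network so that every edge receives enough service. Cheap line plans are usually computed by branch-and-cut, and the effort depends heavily on the integer programming model.

Borndörfer, Hoppmann, and Karbstein [5] extend the standard model by variables that select a *configuration* of frequencies on each edge. They prove that the LP relaxation then implies set cover, symmetric band, and MIR inequalities. Hoppmann [12] derives further classes and treats configurations for sets of edges. In the experiments of [5], the new variables can save much more than the root bounds suggest. On the instance Dutch2, the configuration model and the standard model with added cuts have root bounds within 0.1% of each other, but they need 6,407 and 352,128 nodes, respectively.

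Bodur, Dash, and Günlük [4] show that split closures can be stronger in an extended space. Dash, Günlük, and Hildebrand [8] study binarizations by means of split closures and of trees that branch on single variables. Exponential lower bounds are due to Pudlák [15] for Chvátal–Gomory proofs and to Dash [7] for split cut proofs. Gläser and Pfetsch [10] obtain such bounds for branching on general disjunctions in compact formulations. The choice of variables is also known to matter for proofs of infeasibility. The pigeonhole principle is easy for cutting planes in unary encoding, see Cook, Coullard, and Turán [6], and hard in binary encoding, see Hrubeš and Pudlák [13] and Beame and Whitmeyer [3].

In this paper we ask how far the standard model can be improved by cuts and branching, and whether it can catch up with the configuration model. We construct a covering version of the pigeonhole principle in which the configuration variables supply the unary encoding. The size bounds cited above concern infeasibility or exact optimality. Ours persists for approximate dual bounds, up to a nearly logarithmic factor, and we know of no earlier separation of a formulation from an extension of it with this property. The bound also covers the mixed model recommended in [5]. Its proof adapts the interpolation method of [10] and the bottleneck counting of [3, 11, 16], and we give both arguments in full.

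## 2 Problem Description

We use the notation of [5]. An instance consists of a graph $G=(V,E)$, a set $\mathcal L$ of paths called lines, integer frequencies $\mathcal F=\{f_1,\dots,f_k\}$ with $0<f_1<\dots<f_k$, costs $c_{l,f}\ge 0$, and positive integer demands $F(e)$. The set of lines through $e$ is $\mathcal L(e)$. A line plan gives each line at most one frequency. It is feasible if the frequencies on each edge $e$ add up to at least $F(e)$. We write OPT for the minimum cost of a feasible plan and put $n=|\mathcal L|$ and $N=|E|$. The symbol $\log$ denotes the binary logarithm.

### 2.1 Standard, Configuration, and Mixed Models

The *standard model* (SLP) minimizes $\sum_{l,f}c_{l,f}x_{l,f}$ over binary $x$ subject to

$$\sum_{l\in\mathcal L(e)}\sum_{f\in\mathcal F} f\,x_{l,f}\ge F(e)\qquad\forall e\in E,\tag{1}$$

$$\sum_{f\in\mathcal F}x_{l,f}\le 1\qquad\forall l\in\mathcal L.\tag{2}$$

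A *configuration* of $e$ is a vector $q\in\mathbb N_0^{\mathcal F}$ with $\sum_f q_f\le|\mathcal L(e)|$ and $\sum_f fq_f\ge F(e)$. Let $\mathcal Q(e)$ be the set of componentwise minimal ones. For $E'\subseteq E$, the *mixed model* $\mathrm M(E')$ adds to (SLP) binary variables $y_{e,q}$ for $e\in E'$ and $q\in\mathcal Q(e)$, together with the constraints

$$\sum_{l\in\mathcal L(e)}x_{l,f}\ge\sum_{q\in\mathcal Q(e)}q_f\,y_{e,q}\qquad\forall e\in E',\ f\in\mathcal F,\tag{3}$$

$$\sum_{q\in\mathcal Q(e)}y_{e,q}=1\qquad\forall e\in E'.\tag{4}$$

Thus $\mathrm M(\emptyset)$ is (SLP). Since (3) and (4) imply (1), $\mathrm M(E)$ is the *configuration model* (QLP). It has polynomial size for fixed $k$.

We grant a model all inequalities that can be justified by looking at a few edges.

▶ **Definition 1.** Let M be a mixed model. For $D\subseteq E$, let $P_D$ be the convex hull of all binary vectors that satisfy (2) and the constraints of M belonging to edges in $D$. The *$s$-edge closure* of M is the polytope $P_s(\mathrm M)=\bigcap_{|D|\le s}P_D$.

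Already $P_1(\mathrm{SLP})$ satisfies all set cover, band, and MIR inequalities of [5]. It is also contained in the projection of the LP relaxation of (QLP). Indeed, each vertex of $P_{\{e\}}$ extends to a solution of (3) and (4) for $e$, and different edges have different $y$-variables.

### 2.2 Branch-and-Cut Proofs

A *split* is a disjunction $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$ with integral $(\pi,\pi_0)$. Here $x$ stands for all variables of the model. A *split cut* for a polytope $P$ is a rational inequality that is valid for both parts of $P$ under some split. Chvátal–Gomory (CG) cuts and MIR cuts are split cuts. The next definition follows Basu, Conforti, Di Summa, and Jiang [1].

▶ **Definition 2.** A *branch-and-cut proof* from $P$ is a rooted tree of polytopes with root $P$. An inner node has either two children, obtained from a split, or one child, obtained by adding a split cut. The *size* of the proof is its number of nodes. It *proves the bound* $z$ if the objective is at least $z$ on every leaf. It is a *refutation* if all leaves are empty.

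There is no restriction on the support or the coefficients of splits and cuts. The definition does not cover new variables, or reductions by symmetry or dominance.

### 2.3 The Instances

Let $k\ge2$. In our instances every line has to be operated. We call a line *upgraded* if its frequency exceeds $f_1$, and we set $c_{l,f_1}=0$ and $c_{l,f}=1$ for $f>f_1$. For $S\subseteq\mathcal L$ let

$$\xi(S)=\sum_{l\in S}\sum_{f>f_1}x_{l,f}.$$

The objective is then $\xi(\mathcal L)$. Costs of the kind used in the experiments of [5] are treated in Section 4.

▶ **Example 3.** Let $\mathcal F=\{2,8\}$, and let $S_1,S_2,S_3$ be disjoint pairs of lines that all have to be operated. Each pair $S_i$ has an edge of its own with demand 4. The minimal configurations of this edge are $(2,0)$ and $(0,1)$. The variable $z_i$ of $(2,0)$ equals 1 exactly if no line of $S_i$ is upgraded, and the LP implies $\xi(S_i)\ge1-z_i$.

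Any two pairs also share an edge with demand 9, so one of their four lines must be upgraded. The LP value of (QLP) is $3/2$. The cuts $z_i+z_j\le1$ and then $z_1+z_2+z_3\le1$ raise it to 2.

In the general construction the sets $S_i$ overlap, which makes this counting argument hard to express in the $x$-variables.

▶ **Definition 4.** Let $r\ge4$ and $s\ge2r$ be integers, and put $w=32rs^2$ and $\nu=2w-r$. The instance $I(r,s)$ is defined as follows.

- *Labels.* Let $\Lambda=A\cup B$, where $A$ and $B$ are disjoint sets of size $w$. Let $R_0,\dots,R_{H-1}$ be all $r$-element subsets of $\Lambda$.
- *Groups and blocks.* Choose a prime $p$ with $H\le p\le2H$. The set of *groups* is $\Gamma=\mathbb Z_p^2$, and $m=p^2$. For $0\le h<H$ and $t\in\mathbb Z_p$, the set $\{(i_1,i_2):i_2=hi_1+t\}$ is a *block of type $h$*.
- *Lines.* Let $\mathcal L=\Gamma\times\Lambda$, and put $S_{i,h}=\{i\}\times(\Lambda\setminus R_h)$. Each set $S_{i,h}$ has $\nu$ lines.
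- *Feeder edges.* For each group $i$ and each $h$, there is an edge of type $h$ with line set $S_{i,h}$ and demand $\nu f_1$.
- *Conflict edges.* For any two distinct groups $i,j$ in a block of type $h$, there is an edge of type $h$ with line set $S_{i,h}\cup S_{j,h}$ and demand $2\nu f_1+1$.
- *Private edges.* The feeder and conflict edges, called *main edges*, are pairwise vertex-disjoint. Each line visits its main edges in some order. It passes from one to the next over two new edges, joined at a new vertex. These edges carry no other line and have demand 1.

The $p$ blocks of one type partition $\Gamma$, and two distinct groups share at most one block. The private edges force every line to be operated. Given this, a plan is feasible if and only if every conflict edge carries an upgraded line.

There are $n=2wm$ lines and $N_0=Hp^2+Hp\binom p2\le p^4$ main edges. Every line has at least two main edges, and hence at least as many private edges as main edges. A main edge carries at most $4w$ lines, so $N\le9wN_0$. Since $2w\le s^5$ and $(2w/r)^r\le H\le(2w)^r$, we obtain

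$$n\le N,\qquad 2N_0\le N,\qquad s^{2r}\le N\le s^{22r}.\tag{5}$$

## 3 Comparison of the Models

Our main result is the following.

▶ **Theorem 5.** *Let $\mathcal F$ contain at least two frequencies, and let $r\ge4$ and $s\ge rf_k$ be integers. The instance $I(r,s)$ has the following properties.*

1. *A sequence of at most $N$ CG cuts raises the LP value of* (QLP) *to* OPT.
2. *Let* M *be* (SLP) *or any mixed model with at most $sn$ configuration variables. Every branch-and-cut proof from $P_s(\mathrm M)$ of a bound greater than $\frac3r\,\mathrm{OPT}$ has size at least $2^{s/\log(4N)-3}$.*

The mixed model $(\mathrm{SLP}^Q)$ of [5] has at most $kn/4\le sn$ configuration variables, and its added cuts are single-edge inequalities. Part 2 therefore applies to it, whichever edges it selects.

▶ **Corollary 6.** *Fix $\mathcal F$ with at least two frequencies. Each of the following holds for an infinite family of instances on which $N$ CG cuts close the gap of* (QLP)*.*

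1. *For fixed $\rho\ge2$, every proof from $P_1(\mathrm{SLP})$ of a bound greater than $\mathrm{OPT}/\rho$ has size $2^{N^{\Omega(1/\rho)}}$.*
2. *For fixed $c\in\mathbb N$, every bound with a proof from $P_1(\mathrm{SLP})$ of size at most $2^{\log^cN}$ is smaller than* OPT *by a factor $\Omega(\log N/\log\log N)$.*

**Proof.** A proof from $P_1$ remains a proof from the smaller polytope $P_s$. For part 1, take $r=\lceil3\rho\rceil$, let $s\to\infty$, and use $s\ge N^{1/(22r)}$. For part 2, take $s=r^{c+2}$ and let $r\to\infty$. By (5), $\log N=\Theta(r\log r)$. Hence $r=\Theta(\log N/\log\log N)$, and $s/\log(4N)-3>\log^cN$ for large $r$. ◀

The following subsections prove Theorem 5.

### 3.1 Chvátal–Gomory Cuts for the Configuration Model

▶ **Proposition 7.** *For $I(r,s)$ we have $\mathrm{OPT}=(r+1)m-Hp\ge rm$. At most $N$ CG cuts raise the LP value of* (QLP) *to this number.*

**Proof.** We first give a plan of this cost. A group with first coordinate $h\in\{0,\dots,H-1\}$ upgrades its lines with labels in $R_h$. Every other group upgrades any $r+1$ of its lines. A conflict edge of type $h$ can fail only if both of its groups have first coordinate $h$. This is impossible within a block.

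For the lower bound, let $z_{i,h}$ be the variable of the minimal configuration $(\nu,0,\dots,0)$ on the feeder edge of $S_{i,h}$. All other configurations of this edge use a frequency above $f_1$, and so do all configurations of a conflict edge. Summing (3) over $f>f_1$ and using (4) gives the two lower bounds in

$$1-z_{i,h}\le\xi(S_{i,h})\le\nu(1-z_{i,h}),\qquad \xi(S_{i,h})+\xi(S_{j,h})\ge1,\tag{6}$$

where $i\ne j$ lie in a block of type $h$. The upper bound follows from (2) and from (3) for $f_1$. We add three families of cuts.

*Pairs.* By (6), $z_{i,h}+z_{j,h}\le2-1/\nu$. Rounding gives $z_{i,h}+z_{j,h}\le1$. This takes one cut per conflict edge.

*Blocks.* We derive clique inequalities as in [6]. Number the groups of a block of type $h$ by $1,\dots,p$. For $1\le i<j\le p$, we claim

$$z_{1,h}+\dots+z_{i,h}+z_{j,h}\le1.$$

For $i=1$ this is a pair inequality. For $i>1$, add the inequalities for $(i-1,i)$ and $(i-1,j)$ to $z_{i,h}+z_{j,h}\le1$, divide by 2, and round. This takes at most one more cut per conflict edge. Summing the case $(p-1,p)$ over all $Hp$ blocks yields

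$$\sum_{i\in\Gamma}\sum_h z_{i,h}\le Hp.\tag{7}$$

*Groups.* Fix a group $i$. For $0\le j\le r$ and $T\subseteq\Lambda$ with $|T|=r-j$, we derive

$$\xi(\{i\}\times(\Lambda\setminus T))+\sum_{h:\,R_h\supseteq T}z_{i,h}\ge j+1.\tag{8}$$

For $j=0$ this is part of (6). For $j\ge1$, sum (8) over the $\nu+j$ sets that arise by adding one label to $T$. Each $R_h\supseteq T$ contains exactly $j$ of these sets, so

$$(\nu+j-1)\,\xi(\{i\}\times(\Lambda\setminus T))+j\sum_{h:\,R_h\supseteq T}z_{i,h}\ge(\nu+j)j.$$

Divide by $\nu+j-1\ge j$ and round up to obtain (8). The number of these cuts for one group is $\sum_{t<r}\binom{2w}{t}\le H$, which is at most one per feeder edge.

We have used at most $2N_0\le N$ cuts. Summing (8) for $T=\emptyset$ over all groups and subtracting (7) gives $\xi(\mathcal L)\ge(r+1)m-Hp$. Finally, $Hp\le m$. ◀

### 3.2 Branching Trees and Monotone Circuits

A *monotone real circuit* is a sequence of gates. Each gate applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to inputs or earlier gates, and the last gate is the output.

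The next lemma is a version of the interpolation theorem of Gläser and Pfetsch [10], whose binary search we follow. Using one input per inequality goes back to [9, 13].

▶ **Lemma 8.** *Consider a finite system $\alpha(u)\le\beta(v)$ in $d$ variables $(u,v)$, where $\alpha$ is a linear and $\beta$ an affine map. Suppose that it has a refutation with $S$ leaves that uses only branching. Let $U$ and $W$ be finite nonempty sets of integral vectors $u$ and $v$, respectively, with $|U|<2^\kappa$ for an integer $\kappa$. Then there is a 0/1-valued monotone real circuit $C$ with at most $(d+1)S^{\log(6\kappa+1)}$ gates such that*

$$C(\alpha(u))=1\quad\forall u\in U,\qquad C(\beta(v))=0\quad\forall v\in W.$$

**Proof.** We use induction on $S$. If $S=1$, the system has no real solution. By the Farkas lemma, there is $\lambda\ge0$ with at most $d+1$ nonzero entries such that $\lambda^T\alpha\equiv0$ and $\lambda^T\beta\equiv-1$. On input $\gamma$, the circuit tests whether $\lambda^T\gamma\ge0$. This takes at most $d+1$ gates.

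Let $S>1$. Write the two sides of the split at the root as

$$\alpha_0(u)\le\beta_0(v)\qquad\text{and}\qquad-\alpha_0(u)\le-\beta_0(v)-1,$$

with integral coefficients. Let their subtrees have $S_1$ and $S_2$ leaves. By symmetry we may assume $S_1\le S_2$. Induction gives circuits $C_1$ and $C_2$ with $M_1$ and $M_2$ gates. Each has one extra input, for the new inequality.

Choose integers $t_0>t_1>\dots>t_{2^\kappa-1}$ such that $t_1,\dots,t_{2^\kappa-1}$ include all values of $\alpha_0$ on $U$, and $t_0$ exceeds all values of $\beta_0$ on $W$. Let $J=J(\gamma)$ be the largest $j\ge1$ with $C_1(\gamma,t_j)=1$, or $0$ if there is none. Define

$$C(\gamma)=C_2(\gamma,-t_J).$$

If $\gamma=\alpha(u)$, then $C_1(\gamma,\alpha_0(u))=1$. Thus $t_J\le\alpha_0(u)$ and $C(\gamma)\ge C_2(\gamma,-\alpha_0(u))=1$. If $\gamma=\beta(v)$, then $C_1(\gamma,\beta_0(v))=0$. Thus $t_J\ge\beta_0(v)+1$ and $C(\gamma)\le C_2(\gamma,-\beta_0(v)-1)=0$.

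It remains to compute $J$ with monotone gates. Put $J_h=\lfloor J/2^{\kappa-h}\rfloor$. Then $J_0=0$, $J_\kappa=J$, and

$$J_{h+1}=2J_h+C_1\bigl(\gamma,\,t_{(2J_h+1)2^{\kappa-h-1}}\bigr).$$

Fix an increasing bijection $\sigma:\mathbb R\to(0,1)$. In this evaluation of $C_1$, we represent every input or gate value $g$ by $J_h+\sigma(g)$.

- The representation of an input $\gamma_j$ is nondecreasing in $(J_h,\gamma_j)$.
- The representation of the last input is an increasing function of the integer $J_h$.
- A gate $\phi$ becomes the map $(i+\sigma(g),\,i+\sigma(g'))\mapsto i+\sigma(\phi(g,g'))$ for integers $0\le i<2^\kappa$. This map is nondecreasing on its domain.
- The value $J_{h+1}$ is recovered by the nondecreasing map $i+\sigma(g)\mapsto2i+g$, where $g\in\{0,1\}$.

A bounded nondecreasing function on a subset of $\mathbb R^2$ extends to a nondecreasing function on $\mathbb R^2$, so these maps are legal gates. Since $C_1$ reads at most $2M_1$ inputs, one step takes at most $4M_1$ gates. Two more gates provide $J_0$ and $-t_J$. Hence $C$ has at most $M_2+6\kappa M_1$ gates.

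Let $\theta=\log(6\kappa+1)$. By convexity and $S_1\le S_2$,

$$(S_1+S_2)^\theta-S_2^\theta\ge(2S_1)^\theta-S_1^\theta=6\kappa S_1^\theta.$$

This completes the induction. ◀

### 3.3 Bottleneck Counting

We now study cheap, infeasible plans in which a group upgrades one line with a label in $A$ and one with a label in $B$.

Fix a set $\Gamma'\subseteq\Gamma$ and, for each $i\in\Gamma'$, a set $A_i\subseteq A$ with $|A_i|\ge w/2$. Let $X=\prod_{i\in\Gamma'}A_i$ and $Y=B^{\Gamma'}$, both with the uniform distribution. In either space, a given coordinate lies in a given $R_h$ with probability at most

$$\frac{2r}{w}=\frac1{16s^2}.\tag{9}$$

A pair $(a,b)\in X\times Y$ *clashes* at $\{i,j\}\subseteq\Gamma'$ if $i\ne j$ share a block, say of type $h$, and $a_i,a_j,b_i,b_j\in R_h$. The pair $\{i,j\}$ determines $h$. We say that $(a,b)$ clashes *inside* $K$ if it clashes at some $\{i,j\}\subseteq K$.

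For $Z\subseteq X\times Y$, row $a$ is the set $\{b:(a,b)\in Z\}$, and columns are defined in the same way. Row $a$ is *$t$-narrow* if there is a set $K$ of at most $t$ groups such that $(a,b)$ clashes inside $K$ for every $b$ in the row. Narrow columns are defined symmetrically.

The next two proofs use the method of Haken and Cook [11], in the form given by Sokolov [16] and Beame and Whitmeyer [3].

▶ **Lemma 9.** *If the columns of $Z$ are $4s$-narrow and totally ordered by inclusion, then all but a fraction $2^{-s}$ of the rows are $2s$-narrow. The same holds with rows and columns exchanged.*

**Proof.** We build a tree whose nodes are partial assignments $\bar a\in\prod_{i\in K}A_i$ with $K\subseteq\Gamma'$. The root has $K=\emptyset$. The *weight* of a node is the probability that a random $a\in X$ extends it.

At a node $\bar a$, let $Y_{\bar a}$ be the set of all $b$ that do not clash with $\bar a$ inside $K$. If this set is empty, the node is a leaf. Otherwise, choose $b^*\in Y_{\bar a}$ with the largest column. Let $K^*$ be a set of at most $4s$ groups that shows this column to be narrow. Consider each pair $\{i,j\}\subseteq K^*$ that is not contained in $K$ and that shares a block, say of type $h$. Create one child for each extension of $\bar a$ to $K\cup\{i,j\}$ whose new values lie in $R_h$.

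By (9), the total weight of the children is at most $\binom{4s}2/(16s^2)\le1/2$ times the weight of the parent. Hence the nodes at depth $s$ have total weight at most $2^{-s}$.

Suppose that row $a$ is not $2s$-narrow and that $a$ extends a node $\bar a$ of depth less than $s$. Then $|K|\le2s$, so $(a,b)\in Z$ for some $b\in Y_{\bar a}$. The columns are nested, so $(a,b^*)\in Z$. Thus $(a,b^*)$ clashes at a pair inside $K^*$. This pair is not contained in $K$, because $b^*\in Y_{\bar a}$. Hence $a$ extends a child of $\bar a$.

It follows that every row that is not $2s$-narrow extends a node at depth $s$. We used only (9) and the independence of the coordinates, so the symmetric statement holds as well. ◀

▶ **Lemma 10.** *Let $u(a)$ for $a\in X$ and $v(b)$ for $b\in Y$ be integral vectors. Let $P$ be a polytope in $d$ variables $(u,v)$, given by finitely many inequalities. Suppose that for each inequality there is a set $K$ of at most $2s$ groups such that $(u(a),v(b))$ satisfies the inequality unless $(a,b)$ clashes inside $K$. Then the size $\Sigma$ of any branch-and-cut refutation of $P$ satisfies*

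$$\log\Sigma\ge\frac{s-\log(2d+2)}{\log(4N)}-1.\tag{10}$$

**Proof.** We first replace cuts by branching, as in [2]. Scale a cut to integral coefficients and branch on the split that has the cut as one side. On the other side, branch on the split that justified the cut. This creates two empty leaves. The result is a pure branching refutation with at most $2\Sigma$ leaves.

We have $|X|\le w^m<2^{n/2}$. Lemma 8 with $\kappa=n/2$ gives a circuit $C$ with

$$M\le(d+1)(2\Sigma)^{\log(4N)}$$

gates. It suffices to show $M>2^{s-1}$. For an input or gate $g$, put

$$Z_g=\{(a,b):g(\alpha(u(a)))>g(\beta(v(b)))\}.$$

The rows of $Z_g$ are nested, and so are its columns. For an input, $Z_g$ is the set of pairs that violate the corresponding inequality, so its rows and columns are $2s$-narrow. For a gate $g$ with arguments $g'$ and $g''$, monotonicity gives $Z_g\subseteq Z_{g'}\cup Z_{g''}$. For the output, $Z_g=X\times Y$.

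Start with $X'=X$ and $Y'=Y$, and process the gates in order. We maintain that all rows and columns of $Z_g\cap(X'\times Y')$ are $2s$-narrow, for every input and every processed gate $g$. For the next gate, they are $4s$-narrow and nested. By Lemma 9, we restore the invariant by deleting at most $2^{-s}|X|$ elements from $X'$ and at most $2^{-s}|Y|$ from $Y'$. Deletions preserve narrowness.

Assume $M\le2^{s-1}$. Then at least half of $X$ and half of $Y$ survive. Take $a\in X'$. At the output gate, its row is $Y'$ and is $2s$-narrow. By (9), such a row contains at most a fraction $\binom{2s}2/(16s^2)\le1/8$ of $Y$, a contradiction. ◀

### 3.4 The Standard and the Mixed Models

▶ **Proposition 11.** *Let $\mathrm M=\mathrm M(E')$ be a mixed model for $I(r,s)$ with $d$ variables, where $E'$ contains $\mu$ main edges. The size of every branch-and-cut proof from $P_s(\mathrm M)$ of a bound greater than $z=2m+r\mu/(8s^2)$ satisfies* (10).

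**Proof.** Adding the inequality $\xi(\mathcal L)\le z$ to all nodes turns such a proof into a refutation. We construct the vectors required by Lemma 10.

Call a group *heavy* if its lines occur on more than $16s^2$ main edges of $E'$. A main edge involves at most two groups, so at most $\mu/(8s^2)$ groups are heavy. Let $\Gamma'$ consist of the other groups. For $i\in\Gamma'$, obtain $A_i$ from $A$ by deleting $R_h$ whenever a main edge of type $h$ in $E'$ involves $i$. At most $16rs^2=w/2$ labels are deleted.

For $(a,b)\in X\times Y$, define a line plan as follows. Each group $i\in\Gamma'$ operates the lines $(i,a_i)$ and $(i,b_i)$ at frequency $f_k$. Each heavy group operates $r+1$ fixed lines at $f_k$. All other lines run at $f_1$. This plan costs at most $z$. The only demands it misses are those of conflict edges at whose two groups $(a,b)$ clashes.

Let $e\in E'$ be a main edge. If $e$ involves $i\in\Gamma'$, then the line $(i,a_i)$ passes through $e$, by the choice of $A_i$. So the demand of $e$ is met. Moreover, the number of lines on $e$ at each frequency does not depend on $a$. We select a minimal configuration below this vector of numbers by a fixed rule. On a private edge in $E'$, we select the configuration given by the frequency of its line.

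Let $u$ consist of the variables of the lines with labels in $A$ and the configuration variables of their private edges. Let $v$ consist of all other variables. Then $u$ depends only on $a$, and $v$ depends only on $b$.

The polytope $P_s(\mathrm M)$ is described by finitely many inequalities, each valid for some $P_D$ with $|D|\le s$. The point $(u(a),v(b))$ lies in $P_D$ unless $(a,b)$ clashes at the groups of a conflict edge in $D$. These are at most $2s$ groups in total. The inequality $\xi(\mathcal L)\le z$ always holds. Thus Lemma 10 applies. ◀

**Proof of Theorem 5.** Part 1 is Proposition 7.

For part 2, we count the minimal configurations of a main edge $e$. For $1\le j\le F(e)/f_k$, take $j$ lines at frequency $f_k$ and $\lceil(F(e)-jf_k)/f_1\rceil$ lines at $f_1$. This uses at most $|\mathcal L(e)|$ lines, because $F(e)\le|\mathcal L(e)|f_1+1$. The surplus is less than $f_1$, so the configuration is minimal. As $F(e)\ge w$ and $s\ge rf_k$, we get

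$$|\mathcal Q(e)|\ge\lfloor w/f_k\rfloor\ge32r^2s.$$

A model with at most $sn$ configuration variables therefore has $\mu\le n/(32r^2)=2s^2m/r$. In Proposition 11, this gives $z\le3m\le\frac3r\mathrm{OPT}$. Finally, $d\le(k+s)n\le2N^2$. Hence $\log(2d+2)\le2\log(4N)$, and (10) yields the claimed size. ◀

## 4 Limits and Computational Consequences

We first show that the factor in Corollary 6 is nearly the largest possible. The proof is the usual randomized rounding for covering programs, cf. Kolliopoulos and Young [14].

▶ **Proposition 12.** *For every feasible instance,* OPT *is at most $16f_k\ln(2N)$ times the LP value of* (SLP)*.*

**Proof.** Let $x$ be an optimal LP solution and let $\lambda=8f_k\ln(2N)$. Put $\bar x_{l,j}=\sum_{f\ge j}x_{l,f}$ for $j=1,\dots,f_k$. Draw independent uniform numbers $\tau_l\in(0,1]$. Operate line $l$ at the largest $j$ with $\lambda\bar x_{l,j}\ge\tau_l$, if there is one. This $j$ lies in $\mathcal F$, and frequency $f$ is chosen with probability at most $\lambda x_{l,f}$.

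The total frequency on an edge $e$ is the number of pairs $(l,j)$ with $l\in\mathcal L(e)$ and $\lambda\bar x_{l,j}\ge\tau_l$. Pairs with $\lambda\bar x_{l,j}\ge1$ are always counted. Suppose that they leave a residual demand $\delta\ge1$. By (1) and (2), the values $\bar x_{l,j}$ of the other pairs sum to at least $\delta$. Grouped by lines, these pairs contribute independent random variables in $[0,f_k]$ with total mean at least $\lambda\delta$.

By the Chernoff bound, the demand of $e$ is missed with probability at most $\exp(-\lambda/(8f_k))=1/(2N)$. So the plan is feasible with probability at least $1/2$. Conditioned on this event, its expected cost is at most $2\lambda$ times the LP value. ◀

Fix a set of at least two frequencies. The worst-case factor by which polynomial-size proofs in (QLP) outperform those in (SLP) thus lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. We do not know whether the $\log\log N$ term is needed.

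The configuration model does not always have this advantage. A small change of the instance makes it as hard as the standard model.

▶ **Theorem 13.** *Under the assumptions of Theorem 5, there is an instance on the same graph for which every branch-and-cut proof from $P_s(\mathrm{QLP})$ of a bound greater than $\frac2r\mathrm{OPT}$ has size at least $2^{s/\log(4N)-3}$.*

**Proof.** Set all demands to 1, and let the lines of $I(r,s)$ cost 1 at every frequency. On each feeder edge and each private edge, add a line of cost 0 that consists of this edge alone. The task is again to choose few lines that meet all conflict edges, so $\mathrm{OPT}\ge rm$ by Proposition 7.

Take $\Gamma'=\Gamma$ and $A_i=A$. For $(a,b)\in X\times Y$, operate the new lines and all lines $(i,a_i)$ and $(i,b_i)$ at frequency $f_1$, and no other lines. Select the configuration $(1,0,\dots,0)$ on every edge. The cost is $2m$, and constraints fail only at clashes. Let $u$ consist of the variables of the lines with labels in $A$. Lemma 10 applies as in Proposition 11, with $d\le3kN\le3N^2$. ◀

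The feeder edges of $I(r,s)$ are redundant, since their demand is met as soon as all lines are operated. Removing such edges in preprocessing looks harmless, but it can cost an exponential factor.

▶ **Proposition 14.** *Fix $\mathcal F$ with $f_k>4f_1$, and let $r\ge4$ and $s\ge rf_k$. Let $E'$ consist of all edges of $I(r,s)$ except the feeder edges. Every branch-and-cut proof from $P_s(\mathrm M(E'))$ of a bound greater than $\frac2r\mathrm{OPT}$ has size at least $2^{s/\log(4N)-O(1)}$.*

**Proof.** Use the plans from the proof of Proposition 11 with $\Gamma'=\Gamma$ and $A_i=A$. They cost $2m$. On every conflict edge $e$, always select the minimal configuration with one line at $f_k$ and $\lceil(F(e)-f_k)/f_1\rceil\le2\nu-4$ lines at $f_1$. At most four lines on $e$ are upgraded, so the constraints of $e$ fail only at a clash. Private edges are treated as before. Lemma 10 applies, and $d$ is polynomial in $N$. ◀

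The frequency set $\{3,6,9,18,36,72\}$ used in [5] satisfies the assumption $f_k>4f_1$.

▶ **Remark 15** (Costs). In the experiments of [5], a line has a fixed cost plus a cost proportional to its length and frequency. The separation of (SLP) and (QLP) persists for such costs if the frequencies may grow. All lines of $I(r,s)$ have the same length, so we may take $c_{l,f}=c_0+f$ with an integer $c_0\ge0$.

Let $\mathcal F=\{1,\ 1+(c_0+1)w\}$. The private edges give $\sum_fx_{l,f}=1$, both on $P_1(\mathrm{SLP})$ and in the LP relaxation of (QLP). On both, the objective therefore equals $(c_0+1)w\,(2m+\xi(\mathcal L))$. Propositions 7 and 11 do not need the assumption $s\ge rf_k$. With $\mu=0$, they give the same separation for bounds greater than $\frac4{r+2}\mathrm{OPT}$.

▶ **Remark 16** (Binarization). Add the set cover and symmetric band inequalities to (SLP). Also add an integer variable $g_e=\sum_{l\in\mathcal L(e)}x_{l,f_1}\in[0,\nu]$ for each feeder edge. The lower bound still holds, because $g_e$ can be substituted in every split and cut.

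Now expand $g_e=\sum_{j=0}^{\nu}j\zeta_{e,j}$ with binary variables $\zeta_{e,j}$ that sum to 1. The variables $\zeta_{e,\nu}$ satisfy (6) in place of $z_{i,h}$, so the cuts of Proposition 7 apply. Unary binarization of bounded integer variables can thus shorten branch-and-cut proofs from exponential to linear size, even when arbitrary splits are allowed in the original variables.
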